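\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\G}{\mathbf G}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title[Normal approximation on large input sets]{Normal approximation of random Gaussian neural networks on exponentially large input sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the error made when the probability that a deep random Gaussian neural network maps each of $N$ inputs into its own convex set is computed from the infinite-width Gaussian limit. For bounded, pairwise separated inputs, hidden widths at least $n$ and output dimension $d$, the error is at most $C\min\{h,d^{1/4}h^{1/2}\}(d+h)/n$, where $h=1+\log N$. The activation may be any measurable non-affine function of at most linear growth, and nothing is assumed about the smallest eigenvalue of the limiting covariance. For one input, this improves the convex distance bound $d^{59/24}/\sqrt n$ of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi to the optimal $d/n$. For fixed $d$ it gives $h^{3/2}/n$, so the approximation is valid whenever $\log N=o(n^{2/3})$. This threshold is sharp.
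\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural networks (NNs) with independent Gaussian weights and biases serve as Bayesian priors and as starting points for training. When the hidden layers become wide, the output converges to a Gaussian process; see \cite{Neal} for one hidden layer and \cite{H} for any depth.

Rates of convergence for deep NNs of width $n$ were first found in \cite{BT}. Our starting point is the main theorem of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi \cite{ADFST}. It concerns one input and a $d$-dimensional output, and bounds the convex distance from the Gaussian limit by a multiple of $d^{59/24}/\sqrt n$. For a fixed set of inputs and a fixed $d$, the optimal rate $1/n$ is now known \cite{FHMNP,T,CP}, and so are higher order corrections \cite{C2}.

The motivation in \cite{ADFST} is output localization: one wants the probability that the NN sends a training input into a prescribed neighborhood of its label. The natural event involves the whole training set, whose size $N$ may be much larger than $n$. The results above do not reach this regime, because their constants depend on $N$ and on the smallest eigenvalue of an $N\times N$ covariance matrix. Improving the dependence on $N$ is left open in \cite[Remark 1]{C1}.

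Our main result, Theorem \ref{thm:main}, treats this event. Let $\x_1,\dots,\x_N$ be bounded and pairwise separated, let $\z^{(L+1)}$ be the output of a NN with hidden widths $n_1,\dots,n_L$, and let $\z$ be its Gaussian limit. With $h=1+\log N$, we show that for all convex Borel sets $V_1,\dots,V_N\subset\R^d$,
\begin{equation}\label{eq:intro}
\big|\PP(\z^{(L+1)}(\x_\alpha)\in V_\alpha\ \forall\alpha)-\PP(\z(\x_\alpha)\in V_\alpha\ \forall\alpha)\big|
\le C\min\{h,d^{1/4}h^{1/2}\}\,(d+h)\sum_{\ell=1}^L\frac1{n_\ell}.
\end{equation}
The case $N=1$ is the setting of \cite{ADFST}, and there we obtain $Cd\sum_\ell n_\ell^{-1}$ under a weaker hypothesis on the activation. The main novelty is that the rate $1/n$ persists for large $N$, at the price of a factor $(\log N)^{3/2}$ when $d$ is fixed. Neither the factor $d$ nor the factor $(\log N)^{3/2}$ can be lowered (Propositions \ref{prop:lowd} and \ref{prop:lowN}). We do not claim optimality when $d$ and $N$ grow together and, unlike \cite{ADFST}, we do not give $C$ in closed form.

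The output is conditionally Gaussian, so the proof comes down to differentiating the Gaussian measure of $V_1\times\dots\times V_N$ with respect to the covariance. The difficulty is that the conditional covariance is singular when $N>n_L+1$. Our key estimate, Theorem \ref{thm:key}, bounds the derivatives under an incoherence condition that survives this degeneracy. It is proved by a recursion on the number of violated constraints.

Section \ref{sec:prelim} fixes the distances and recalls three classical inequalities. Section \ref{sec:NN} describes the model and earlier results. Section \ref{sec:key} proves the key estimate, and Section \ref{sec:cov} studies the covariances of the NN. The main theorem and the lower bounds are in Section \ref{sec:main}. Section \ref{sec:loc} returns to localization.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$, $e_1,\dots,e_N$ for the canonical basis of $\R^N$, $\one=\sum_\alpha e_\alpha$, and $\|\cdot\|$ for the Euclidean norm. The variable $Z$ has law $\mathcal N(0,1)$ and distribution function $\Phi$. For a symmetric matrix $\Gamma$ we set $|\Gamma|_\infty=\max_{\alpha,\beta}|\Gamma_{\alpha\beta}|$. A function $F(\Gamma)$ is regarded as a function of $(\Gamma_{\alpha\beta})_{\alpha\le\beta}$, and $|\nabla^rF|_1$ is the sum of the moduli of all entries of its $r$-th derivative tensor. Throughout,
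\begin{equation}\label{eq:notation}
h=1+\log N,\qquad R=\sqrt{h(d+h)},\qquad \vartheta=\min\{1,d^{1/4}h^{-1/2}\},\qquad \Theta=\vartheta R^2.
\end{equation}

\subsection{Distances between probability measures}

\begin{Definition}
For random elements $\mathbf X=(\mathbf X_\alpha)$ and $\mathbf Y=(\mathbf Y_\alpha)$ of $(\R^d)^N$, let
\[
d_{c,N}(\mathbf X,\mathbf Y):=\sup_{V_1,\dots,V_N}\big|\PP(\mathbf X_\alpha\in V_\alpha\ \forall\alpha)-\PP(\mathbf Y_\alpha\in V_\alpha\ \forall\alpha)\big|,
\]
where each $V_\alpha$ ranges over the convex Borel subsets of $\R^d$.
\end{Definition}

Thus $d_{c,1}$ is the usual convex distance $d_c$. In general $d_{c,N}$ lies between the distance defined by rectangles of $\R^{Nd}$ and the total variation distance $d_{TV}$.

\subsection{Three classical inequalities}

We say that a ball \emph{straddles} a set if it meets both the set and its complement. For Part $(i)$ below see \cite{Ball,Be}, and for the other parts see \cite{BLM}.

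\begin{Lemma}\label{le:classical}
There are absolute constants $c,C>0$ with the following properties.

\noindent$(i)$ If $\bb\sim\mathcal N(0,v\Id_d)$ and $Q\subset\R^d$ is convex, the closed ball with center $\bb$ and radius $\eta$ straddles $Q$ with probability at most $Cd^{1/4}\eta/\sqrt v$.

\noindent$(ii)$ (Gaussian isoperimetry.) Let $\gamma$ be a standard Gaussian measure, $E$ a Borel set with $p=\gamma(E)\in(0,1/2]$, and $E^\eta$ its open $\eta$-neighborhood. Then
$\liminf_{\eta\downarrow0}\gamma(E^\eta\setminus E)/\eta\ge cp\sqrt{\log(e^2/p)}$.

\noindent$(iii)$ (Bernstein.) Let $X$ be a sum of at most $m$ independent centered variables $\xi_j$ with $\E e^{|\xi_j|}\le2$. Then $\PP(|X|>t)\le2e^{-c\min\{t^2/m,t\}}$ for $t>0$, and $\|X\|_{L^q}\le C(\sqrt{qm}+q)$ for $q\ge1$.
\end{Lemma}

\subsection{Gaussian probabilities of products of convex sets}

Fix $C_b>0$ and let $\mathcal C$ be the convex set of symmetric $N\times N$ matrices $\Sigma\succeq C_b\one\one^\top$. For $\Sigma\succeq0$, let $\G$ be, under $\PP_\Sigma$, an $N\times d$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Its rows are denoted by $\G_\alpha$. If $\Sigma\in\mathcal C$, we may write
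\begin{equation}\label{eq:factor}
\G_\alpha=\bb+\G'_\alpha,\qquad \bb\sim\mathcal N(0,C_b\Id_d)\ \text{ independent of }\G'.
\end{equation}
Given convex Borel sets $V_1,\dots,V_N\subset\R^d$, put
\[
\Psi(\Sigma):=\PP_\Sigma(\G_\alpha\in V_\alpha\ \forall\alpha).
\]
No constant in this paper depends on these sets.

\begin{Lemma}\label{le:smooth}
For $\Sigma\in\mathcal C$ and $s>0$ we have $|\Psi(\Sigma+s^2\Id)-\Psi(\Sigma)|\le Csd^{1/4}\sqrt{d+h}$, where $C=C(C_b)$.
\end{Lemma}

\begin{proof}
Let $\mathbf Z_\alpha$ be standard Gaussian vectors in $\R^d$, independent of each other and of $(\bb,\G')$. The variable $\eta=s\max_\alpha\|\mathbf Z_\alpha\|$ satisfies $\E\eta\le Cs\sqrt{d+h}$. Suppose that exactly one of $(\G_\alpha)$ and $(\G_\alpha+s\mathbf Z_\alpha)$ lies in $\prod_\alpha V_\alpha$. Then the ball with center $\bb$ and radius $\eta$ straddles $\bigcap_\alpha(V_\alpha-\G'_\alpha)$ or $\bigcap_\alpha(V_\alpha-\G'_\alpha-s\mathbf Z_\alpha)$. Apply Lemma \ref{le:classical}$(i)$ conditionally on $\G'$ and $(\mathbf Z_\alpha)$.
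\end{proof}

\section{Random neural networks}\label{sec:NN}

Fix positive integers $L,n_0,\dots,n_{L+1}$, constants $C_b,C_W>0$ and a measurable $\sigma:\R\to\R$. Put $d=n_{L+1}$ and $n=\min\{n_1,\dots,n_L\}$. The deep random Gaussian NN is defined, for $\x\in\R^{n_0}$ and $1\le i\le n_\ell$, by
\[
z_i^{(1)}(\x)=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j,\qquad
z_i^{(\ell)}(\x)=b_i^{(\ell)}+\sum_{j=1}^{n_{\ell-1}}W_{ij}^{(\ell)}\sigma(z_j^{(\ell-1)}(\x)),\quad 2\le\ell\le L+1.
\]
All the variables $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ and $W_{ij}^{(\ell)}\sim\mathcal N(0,C_W/n_{\ell-1})$ are independent.

For inputs $\mathcal X=(\x_1,\dots,\x_N)$, let $z_i^{(\ell)}=(z_i^{(\ell)}(\x_\alpha))_\alpha\in\R^N$, and let $\sigma$ act coordinatewise. Conditionally on the parameters of the first $\ell-1$ layers, the vectors $z_i^{(\ell)}$ are independent with law $\mathcal N(0,\Sigma^{(\ell)})$, where
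\[
\Sigma^{(1)}_{\alpha\beta}=C_b+\frac{C_W}{n_0}\langle\x_\alpha,\x_\beta\rangle,\qquad
\Sigma^{(\ell+1)}=C_b\one\one^\top+\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\sigma(z_j^{(\ell)})\sigma(z_j^{(\ell)})^\top.
\]
The limiting covariances are $K^{(1)}=\Sigma^{(1)}$ and $K^{(\ell+1)}=T(K^{(\ell)})$, where
\[
T(\Sigma):=C_b\one\one^\top+C_W\E[\sigma(g)\sigma(g)^\top],\qquad g\sim\mathcal N(0,\Sigma).
\]
All these matrices belong to $\mathcal C$. We write $\z^{(L+1)}(\mathcal X)\in(\R^d)^N$ for the output at all the inputs, and $\z(\mathcal X)$ for its Gaussian limit, which has the law of $\G$ under $\PP_{K^{(L+1)}}$. Therefore
\begin{equation}\label{eq:reduction}
d_{c,N}(\z^{(L+1)}(\mathcal X),\z(\mathcal X))=\sup_{V_1,\dots,V_N}\big|\E\Psi(\Sigma^{(L+1)})-\Psi(K^{(L+1)})\big|.
\end{equation}

Our hypotheses are the following, where $B,\delta>0$.
\begin{itemize}
\item[(A1)] For every $s>0$, the variable $\sigma(sZ)$ is sub-Gaussian.
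\item[(A2)] $\|\x_\alpha\|\le B\sqrt{n_0}$ for all $\alpha$, and $\|\x_\alpha-\x_\beta\|\ge\delta\sqrt{n_0}$ for all $\alpha\ne\beta$.
\item[(A3)] If $N\ge2$, then $\sigma$ does not coincide almost everywhere with an affine function.
\end{itemize}
Every measurable function of at most linear growth satisfies (A1). Condition (A2) allows $N$ to be exponentially large in $n_0$. For $0<s_0\le s\le s_1$, the density of $sZ$ is at most $s_1/s_0$ times that of $s_1Z$. Hence (A1) provides $\kappa=\kappa(\sigma,s_1)$ such that
\begin{equation}\label{eq:subg}
\sup_{s_0\le s\le s_1}\E\exp(\sigma(sZ)^2/\kappa)<\infty.
\end{equation}

\subsection{Some related literature}

The result that we improve is Theorem 6.1 of \cite{ADFST}.

\begin{Theorem}[\cite{ADFST}]\label{thm:source}
Let $N=1$. Suppose that there is a polynomial $P$ with non-negative coefficients such that, for all $x\in\R$ and $a_1,a_2\ge0$,
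\begin{equation}\label{eq:source}
|\sigma(x\sqrt{C_b+C_Wa_2})^2-\sigma(x\sqrt{C_b+C_Wa_1})^2|\le P(|x|)|a_2-a_1|,
\end{equation}
and that $\E\sigma(sZ)^4<\infty$ for all $s$. Then $d_c(\z^{(L+1)}(\x_1),\z(\x_1))\le Cd^{59/24}\sum_{\ell=1}^Ln_\ell^{-1/2}$, with an explicit constant $C$ independent of $d$ and of the hidden widths.
\end{Theorem}

\begin{Remark}\label{re:weaker}
Condition \eqref{eq:source} implies (A1). Indeed, take $a_1=0$. The choice $x=\pm1$ gives $\sigma(u)^2\le C(1+u^2)$ for $|u|\ge\sqrt{C_b}$. (So, among the functions listed in \cite[Proposition 5.2(iv)]{ADFST}, only those of at most linear growth can satisfy \eqref{eq:source}.) The choice $a_2=3C_b/C_W$ gives $|\sigma(2u)^2-\sigma(u)^2|\le C$ for $|u|\le\sqrt{C_b}$. Hence $\sigma(u)^2\le C(1+u^2+\log_+(1/|u|))$ for $u\neq0$, and (A1) follows.
\end{Remark}

Celli and Peccati \cite[Theorem 5 and Remark 8]{CP} prove that $d_{TV}(\z^{(L+1)}(\mathcal X),\z(\mathcal X))\le D/n$. They assume comparable widths, invertible matrices $K^{(\ell)}$ and a continuous, piecewise regular activation, and $D$ depends on $\mathcal X$ and $d$. Their metric is stronger than $d_{c,N}$, but the bound is not uniform in $N$. For general weights, Celli \cite[Theorem 4]{C1} gives an explicit bound of order $n^{-1/2}$ in the convex distance of $\R^N$, whose constant contains the factor $N^{N+6}$.

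Logarithmic dependence on the dimension is familiar from central limit theorems over rectangles \cite{CCK}. For sums of independent vectors, the rate $n^{-1/2}$ is known up to logarithms when all triples of coordinates are non-degenerate \cite{FKLZ}, and recently for general covariances \cite{CCKK,LM}. A shallow NN is such a sum, but a deep one is not, and \eqref{eq:intro} has the rate $1/n$.

\section{A key estimate for Gaussian probabilities}\label{sec:key}

The next notion is modeled on the restricted eigenvalue conditions of sparse regression; see e.g.\ \cite{RWY}.

\begin{Definition}
Let $A\ge1$. A positive definite matrix $\Sigma\in\mathcal C$ is \emph{$A$-incoherent} if $|\Sigma|_\infty\le A$ and, for every integer $M\ge1$, there are weights $\omega_1,\dots,\omega_N\in[A^{-1}e^{-\sqrt M},A]$ such that
\begin{equation}\label{eq:inc}
\omega_\alpha|w_\alpha|\le\sqrt{w^\top\Sigma w}+\frac1{3M}\sum_{\beta=1}^N\omega_\beta|w_\beta|\qquad\text{for all $w\in\R^N$ and $\alpha\in[N]$.}
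\end{equation}
\end{Definition}

\begin{Theorem}\label{thm:key}
If $\Sigma$ is $A$-incoherent, then $|\nabla^r\Psi(\Sigma)|_1\le C\vartheta R^r$ for $r=1,2,3$, where $C=C(A,C_b)$.
\end{Theorem}

\begin{Remark}
For rectangles, $\ell^1$ bounds on Gaussian derivatives are proved in \cite{AHT,FK} using a product structure. They are extended in \cite{FKLZ} to three spatial derivatives over polytopes, by the divergence theorem. Theorem \ref{thm:key} corresponds to as many as six spatial derivatives, and its proof is different. The gain $\vartheta$ comes from the common factor in \eqref{eq:factor}. That such a factor improves Gaussian approximation over rectangles was observed by Koike \cite{K}.
\end{Remark}

The proof needs two lemmas. In the rest of the section $\Sigma$ is $A$-incoherent and $|u|_\Sigma:=(u^\top\Sigma^{-1}u)^{1/2}$. For a linear map $J$ from $\R^N$ to a normed space, we set $\|J\|_{op}:=\sup_{|u|_\Sigma\le1}\|Ju\|$.

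\begin{Lemma}\label{le:recursion}
Let $J_S$, $S\subset[N]$, be linear maps from $\R^N$ to a real normed space, and let $a,t>0$. Suppose that $J_Se_\beta=-J_{S\cup\{\beta\}}e_\beta$ whenever $\beta\notin S$, and that $\sum_{|S|=m}\|J_S\|_{op}\le ae^{t\sqrt m}$ for all $m\ge1$. Then, with $t'=2t+4$,
\[
\sum_{|S|=m}\sum_{\beta=1}^N\|J_Se_\beta\|\le C(A,t)\,ae^{t'\sqrt m}\qquad\text{for all }m\ge0.
\]
\end{Lemma}

\begin{proof}
Let $U_m=\sum_{|S|=m}\sum_{\alpha\in S}\|J_Se_\alpha\|$, so that $U_0=0$ and $U_m=0$ for $m>N$. By the first hypothesis, the sum to be bounded equals $U_m+U_{m+1}$.

Fix $M$ and the corresponding weights. Given $S$ and $\alpha$, choose a linear functional $\varphi$ of norm at most one with $\varphi(J_Se_\alpha)=\|J_Se_\alpha\|$, and set $w_\beta=\varphi(J_Se_\beta)$. Then $\sqrt{w^\top\Sigma w}=\sup_{|u|_\Sigma\le1}\langle w,u\rangle\le\|J_S\|_{op}$, and \eqref{eq:inc} gives
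\[
\omega_\alpha\|J_Se_\alpha\|\le\|J_S\|_{op}+\frac1{3M}\sum_\beta\omega_\beta\|J_Se_\beta\|.
\]
Let $\tilde U_j=\sum_{|S|=j}\sum_{\alpha\in S}\omega_\alpha\|J_Se_\alpha\|$. For $1\le j\le M$, summing over $|S|=j$ and $\alpha\in S$ yields
\[
\tilde U_j\le Mae^{t\sqrt M}+\tfrac13(\tilde U_j+\tilde U_{j+1}),\qquad\text{that is,}\qquad \tilde U_j\le\tfrac32Mae^{t\sqrt M}+\tfrac12\tilde U_{j+1}.
\]
By iteration, $\tilde U_m\le3Mae^{t\sqrt M}+2^{m-M}\tilde U_M$ for $1\le m\le M$. We remove the weights and use $M\le e^{\sqrt M}$ to get
\[
U_m\le3Aae^{(t+2)\sqrt M}+A^2e^{\sqrt M}2^{m-M}U_M.
\]

Let $U_*=\max_{m\ge1}U_me^{-t'\sqrt m}$, which is finite. Choose an integer $m_0=m_0(A,t)$ such that $A^2e^{(1+t')\sqrt M}2^{-M/2}\le1/2$ for all $M\ge m_0$. Taking $M=2m+m_0$, we obtain
\[
U_m\le3Aae^{(t+2)\sqrt{m_0}}e^{t'\sqrt m}+U_*/2\qquad\text{for all }m\ge1.
\]
Hence $U_*\le6Aae^{(t+2)\sqrt{m_0}}$, which proves the claim.
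\end{proof}

Let $\mathcal V=\{\alpha:\G_\alpha\notin V_\alpha\}$ be the set of violated constraints, and define
\[
\Psi_S(\Gamma)=\PP_\Gamma(\mathcal V=S),\qquad p_S=\Psi_S(\Sigma),\qquad \lambda_S=\log(e^2/p_S).
\]
Thus $\Psi=\Psi_\emptyset$. If $p_S=0$, then $\Psi_S$ vanishes on all positive definite matrices, and such $S$ are omitted from sums involving $\lambda_S$. The next proof uses the random sampling argument of Clarkson and Shor \cite{CS}.

\begin{Lemma}\label{le:cells}
For $m\ge1$ we have $\sum_{|S|=m}p_S\sqrt{\lambda_S}\le C(A,C_b)\,md^{1/4}$.
\end{Lemma}

\begin{proof}
The matrix $\zeta=\Sigma^{-1/2}\G$ is a standard Gaussian element of $\R^{N\times d}$. Let $E_S$ be the set of values of $\zeta$ for which $\mathcal V=S$. Moving $\zeta$ by a distance $\eta$ moves each $\G_\alpha$ by at most $\eta\sqrt A$. Call $\alpha$ \emph{critical} if the closed ball with center $\G_\alpha$ and radius $\eta\sqrt A$ straddles $V_\alpha$. If $\zeta\in E_S^\eta\setminus E_S$, then $S\triangle\mathcal V$ is a non-empty set of critical indices.

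For $\alpha\ne\beta$, the density of $(\G_\alpha,\G_\beta)$ is bounded by a multiple of a product of two isotropic Gaussian densities. By Lemma \ref{le:classical}$(i)$, two or more indices are critical with probability $O(\eta^2)$ as $\eta\downarrow0$, all other parameters being fixed. If $\alpha$ is the only critical index, then $\zeta\in E_S^\eta\setminus E_S$ forces $S=\mathcal V\triangle\{\alpha\}$. Consequently
\[
\sum_{|S|=m}\PP(\zeta\in E_S^\eta\setminus E_S)\le\PP(\mathcal A)+O(\eta^2),
\]
where $\mathcal A$ is the event that there is exactly one critical index $\alpha$ and that $|\mathcal V\setminus\{\alpha\}|\le m$.

Let $I\subset[N]$ contain each index with probability $1/(m+1)$, independently of everything else. With the notation \eqref{eq:factor}, the convex set $Q=\bigcap_{\beta\in I}(V_\beta-\G'_\beta)$ is independent of $\bb$. On $\mathcal A$, the conditional probability given $\G$ that $I$ contains $\alpha$ and avoids $\mathcal V\setminus\{\alpha\}$ is at least $1/(e(m+1))$. In that case the ball with center $\bb$ and radius $\eta\sqrt A$ straddles $V_\alpha-\G'_\alpha$ and lies inside $V_\beta-\G'_\beta$ for every other $\beta\in I$. It therefore straddles $Q$, and Lemma \ref{le:classical}$(i)$ gives $\PP(\mathcal A)\le Cmd^{1/4}\eta$.

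Now divide by $\eta$, let $\eta\downarrow0$ and apply Lemma \ref{le:classical}$(ii)$. At most one $S$ has $p_S>1/2$, and it contributes at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
For $u_1,\dots,u_{2r}\in\R^N$, let $D_k=u_{2k-1}u_{2k}^\top+u_{2k}u_{2k-1}^\top$, and define the multilinear forms
\[
J_S(u_1,\dots,u_{2r})=\partial_{t_1}\cdots\partial_{t_r}\Psi_S\Big(\Sigma+\sum_{k=1}^rt_kD_k\Big)\Big|_{t=0}.
\]
For $0\le k\le2r$, let
\[
[J_S]_k=\sum_{\alpha_1,\dots,\alpha_k}\ \sup_{|u_{k+1}|_\Sigma,\dots,|u_{2r}|_\Sigma\le1}|J_S(e_{\alpha_1},\dots,e_{\alpha_k},u_{k+1},\dots,u_{2r})|.
\]
Since $|\nabla^r\Psi(\Sigma)|_1\le[J_\emptyset]_{2r}$, it suffices to bound the latter.

\smallskip\noindent{\it Step 1: a bound for one set $S$.}
Suppose that $|u_i|_\Sigma\le1$ for all $i$. Then each matrix $\Sigma^{-1/2}D_k\Sigma^{-1/2}$ has trace norm at most $2$. Let $D(t)=\sum_kt_k\Sigma^{-1/2}D_k\Sigma^{-1/2}$, and let $\zeta_1,\dots,\zeta_d$ be the columns of $\Sigma^{-1/2}\G$. The log-likelihood ratio of the perturbed law with respect to $\PP_\Sigma$ is
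\[
f(t)=-\frac12\sum_{i=1}^d\Big(\log\det(\Id+D(t))+\zeta_i^\top\big[(\Id+D(t))^{-1}-\Id\big]\zeta_i\Big).
\]
Hence $J_S(u_1,\dots,u_{2r})=\E_\Sigma[\mathbf 1_{\{\mathcal V=S\}}H]$, where $H=\partial_{t_1}\cdots\partial_{t_r}e^{f(t)}|_{t=0}$.

A derivative of $f$ of order $j\in\{1,2,3\}$ at $0$ is a sum of $d$ i.i.d.\ terms. Each term is a bounded constant plus a quadratic form in $\zeta_i$ of bounded trace norm, so it is sub-exponential with absolute constants. The terms are centered if $j=1$. By Lemma \ref{le:classical}$(iii)$, the $L^q$ norm of the derivative is at most $C(\sqrt{qd}+q)$ if $j=1$, and at most $C(d+q)$ if $j\ge2$. In both cases it is at most $C[q(d+q)]^{j/2}$.

Now $H$ is a sum of at most five products of such derivatives, and in each product the orders add up to $r$. H\"older's inequality gives $\|H\|_{L^q}\le C[q(d+q)]^{r/2}$. For $q=\lambda_S$ we have $p_S^{1-1/q}\le ep_S$, so a second application gives
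\begin{equation}\label{eq:oneS}
[J_S]_0\le Cp_S[\lambda_S(d+\lambda_S)]^{r/2}.
\end{equation}

\smallskip\noindent{\it Step 2: summation over $|S|=m\ge1$.}
If $\lambda_S>2mh$, the right-hand side of \eqref{eq:oneS} is at most $Cd^{r/2}e^{-\lambda_S/2}\le Cd^{r/2}N^{-m}$. These sets contribute at most $Cd^{r/2}\le C\vartheta R^r$ in total, because $\vartheta\ge h^{-1/2}$.

If $\lambda_S\le2mh$, the right-hand side of \eqref{eq:oneS} is at most $Cm^rh^{-1/2}R^rp_S\sqrt{\lambda_S}$. The sum of $p_S\sqrt{\lambda_S}$ over these sets is at most $\sqrt{2mh}$, and also at most $Cmd^{1/4}$ by Lemma \ref{le:cells}. It is therefore at most $Cm\vartheta\sqrt h$. Altogether,
\begin{equation}\label{eq:start}
\sum_{|S|=m}[J_S]_0\le Cm^{r+1}\vartheta R^r\le C\vartheta R^re^{\sqrt m}.
\end{equation}

\smallskip\noindent{\it Step 3: the recursion.}
For $\beta\notin S$, the sum $\Psi_S+\Psi_{S\cup\{\beta\}}$ is the probability of an event that does not involve $\G_\beta$. So it does not depend on the $\beta$-th row and column of the covariance. If some $u_i$ equals $e_\beta$, the corresponding direction $D_k$ is supported on that row and column. It follows that
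\[
J_S(u_1,\dots,u_{2r})=-J_{S\cup\{\beta\}}(u_1,\dots,u_{2r})\qquad\text{if $\beta\notin S$ and some $u_i=e_\beta$.}
\]

Fix $0\le k<2r$. Regard $J_S$ as a linear map of its $(k+1)$-th argument, with values in the multilinear forms of the other arguments. Norm these forms as above, by summing over basis vectors in the first $k$ arguments the supremum over the remaining ones. Then $\|J_S\|_{op}\le[J_S]_k$ and $\sum_\beta\|J_Se_\beta\|=[J_S]_{k+1}$. Starting from \eqref{eq:start}, we apply Lemma \ref{le:recursion} successively for $k=0,\dots,2r-1$. The last application, with $m=0$, gives $[J_\emptyset]_{2r}\le C\vartheta R^r$.
\end{proof}

\section{Estimates for the conditional covariances}\label{sec:cov}

From now on (A1)--(A3) are in force. The constants $c,C,n_*$ may change from line to line. They depend only on $\sigma,L,C_b,C_W,B,\delta$, and on $C_0$ when a statement contains such a parameter.

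\subsection{Regularity and incoherence}

An entry of $T(\Gamma)$ depends only on a principal submatrix of $\Gamma$ of order at most two. We use this to define $T(\Gamma)$ also for symmetric matrices in which all such submatrices are positive definite.

\begin{Lemma}\label{le:T}
There are constants $\rho\in(0,1)$ and $\varepsilon_0>0$ such that, for $1\le\ell\le L+1$:

\noindent$(i)$ $C_b\le K^{(\ell)}_{\alpha\alpha}\le C$, and $|K^{(\ell)}_{\alpha\beta}|\le\rho\,(K^{(\ell)}_{\alpha\alpha}K^{(\ell)}_{\beta\beta})^{1/2}$ for $\alpha\ne\beta$.

\noindent$(ii)$ On $\{\Gamma:|\Gamma-K^{(\ell)}|_\infty<\varepsilon_0\}$ the iterates $T^j$, $0\le j\le L$, are smooth, and each of their entries $g$ satisfies $|\nabla^rg|_1\le C$ for $r=1,2,3$. In particular they are $C$-Lipschitz for $|\cdot|_\infty$ on this set.
\end{Lemma}

\begin{proof}
Let $N\ge2$. On positive definite $2\times2$ matrices, $T$ is smooth: we may differentiate the Gaussian density under the integral, since $\sigma(sZ)$ has all moments for every $s$. Its values are positive definite. Otherwise $w_1\sigma(x)+w_2\sigma(y)=0$ for almost all $(x,y)$ and some $w\ne0$, so $\sigma$ would be almost everywhere constant.

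The $2\times2$ principal submatrices of $K^{(1)}$ have trace at most $2(C_b+C_WB^2)$ and determinant at least $C_bC_W\delta^2$. They thus lie in a fixed compact set of positive definite matrices. The same then holds for every $K^{(\ell)}$, which gives $(i)$. Each entry of $T^j$ is a fixed smooth function of at most three entries of $\Gamma$, so $(ii)$ follows by compactness. For $N=1$, argue in the same way with the smooth map $T:(0,\infty)\to[C_b,\infty)$.
\end{proof}

\begin{Lemma}\label{le:hermite}
Suppose that $\sigma$ is not almost everywhere affine, and let $0<s_0\le s_1$. Let $t_k(s)$ be the squared distance, in $L^2(\mathcal N(0,1))$, from $\sigma(s\,\cdot)$ to the polynomials of degree less than $k$. Then $t_k(s)\ge\exp(-Ck^{10})$ for all $k\ge1$ and $s\in[s_0,s_1]$, where $C=C(\sigma,s_0,s_1)$.
\end{Lemma}

\begin{proof}
Let $f=\sigma(s\,\cdot)$ and let $P$ be the nearest polynomial. Choose $u\ge2$ such that $\sigma$ is not almost everywhere affine on $[-us_0,us_0]$. By scaling, the distance in $L^2([-u,u])$ from $f$ to the affine functions is at least some $c>0$, uniformly in $s$.

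Suppose that $t_k(s)\le e^{-y^2/2}$ for some $y\ge u$. It suffices to show that $y\le Ck^5$. The uniform law $\nu$ on $[-y,y]$ has density at most $e^{y^2/2}$ with respect to $\mathcal N(0,1)$. Hence $\int(f-P)^2\,\mathrm d\nu\le1$. By Jensen's inequality and \eqref{eq:subg},
\[
\int f^2\,\mathrm d\nu\le\kappa\log\int e^{f^2/\kappa}\,\mathrm d\nu\le Cy^2.
\]
Expanding $P$ in Legendre polynomials gives $\sup_{[-y,y]}|P|\le k\|P\|_{L^2(\nu)}\le Cky$. Markov's polynomial inequality $\sup_{[-y,y]}|P'|\le(k^2/y)\sup_{[-y,y]}|P|$, used twice, gives $\sup_{[-y,y]}|P''|\le Ck^5/y$. Comparing $f$ on $[-u,u]$ with the tangent line of $P$ at $0$, we find $c\le C(e^{-y^2/4}+k^5/y)\le Ck^5/y$.
\end{proof}

Hermite expansions and Hadamard powers are a standard way to bound the smallest eigenvalue of a neural kernel \cite{OS,PSG}. There the degree grows with $N$. In the next proof it depends only on $M$.

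\begin{Proposition}\label{prop:inc}
For every $C_0>0$ there are constants $A$ and $n_*$ with the following property. If $n\ge n_*$, $\Gamma\in\mathcal C$ and $|\Gamma-K^{(L+1)}|_\infty\le C_0n^{-1/8}$, then $\Gamma+n^{-4}\Id$ is $A$-incoherent.
\end{Proposition}

\begin{proof}
The entries are bounded by Lemma \ref{le:T}, so we only need the weights. If $N=1$, take $\omega_1=\sqrt{C_b}$. If $M>4\log^2n$, take $\omega_\alpha=n^{-2}\ge e^{-\sqrt M}$. In both cases \eqref{eq:inc} holds without its last term.

Let $N\ge2$ and $M\le4\log^2n$. Write $K^{(L)}_{\alpha\beta}=s_\alpha s_\beta\rho_{\alpha\beta}$ with $s_\alpha=(K^{(L)}_{\alpha\alpha})^{1/2}$, and let $(a_{\alpha j})_{j\ge0}$ be the coefficients of $\sigma(s_\alpha\,\cdot)$ in the orthonormal Hermite basis. Then
\[
K^{(L+1)}_{\alpha\beta}=C_b+C_W\sum_{j\ge0}a_{\alpha j}a_{\beta j}\rho_{\alpha\beta}^j,
\]
and each term defines a positive semidefinite matrix, by Schur's product theorem. Let $k$ be the least integer with $\rho^k\le1/(6M)$, and let $H$ be the matrix formed by the terms with $j\ge k$. Thus $0\preceq H\preceq K^{(L+1)}$. Put $\omega_\alpha=\sqrt{H_{\alpha\alpha}}=\sqrt{C_Wt_k(s_\alpha)}$. Since $k\le C\log(6M)$, Lemma \ref{le:hermite} gives
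\[
ce^{-M^{1/4}}\le\omega_\alpha\le C.
\]

By the Cauchy--Schwarz inequality, $|H_{\alpha\beta}|\le\rho^k\omega_\alpha\omega_\beta$ for $\alpha\ne\beta$, and $|(Hw)_\alpha|\le\omega_\alpha\sqrt{w^\top Hw}$. Hence
\begin{align*}
\omega_\alpha|w_\alpha|&\le\sqrt{w^\top K^{(L+1)}w}+\frac1{6M}\sum_\beta\omega_\beta|w_\beta|\\
&\le\sqrt{w^\top\Gamma w}+\sum_\beta\Big(\sqrt{C_0}\,n^{-1/16}+\frac{\omega_\beta}{6M}\Big)|w_\beta|.
\end{align*}
Finally, $\omega_\beta/(6M)\ge ce^{-\sqrt{2\log n}}/\log^2n\ge\sqrt{C_0}\,n^{-1/16}$ for $n\ge n_*$. This gives \eqref{eq:inc}.
\end{proof}

\subsection{The error made in one layer}

If $\Theta\le n$, then $\sqrt h(d+h)\le n$ by \eqref{eq:notation}, and so
\begin{equation}\label{eq:range}
h\le R\le n^{2/3},\qquad d+h\le n.
\end{equation}

\begin{Lemma}\label{le:layer}
Let $m\ge n\ge\max\{n_*,\Theta\}$, $\varepsilon=n^{-1/8}$, and let $\Sigma\in\mathcal C$ satisfy $|\Sigma|_\infty\le C_0$. For independent $g_1,\dots,g_m\sim\mathcal N(0,\Sigma)$, put
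\[
Y_j=C_b\one\one^\top+C_W\sigma(g_j)\sigma(g_j)^\top,\qquad \bar Y=\frac1m\sum_{j=1}^mY_j,\qquad
\mathcal D=\{\Gamma\in\mathcal C:|\Gamma-T(\Sigma)|_\infty\le\varepsilon\}.
\]
Then $\PP(\bar Y\notin\mathcal D)\le C/m^2$. Moreover, let $F:\mathcal C\to[0,1]$ be measurable, and suppose that it extends smoothly to a neighborhood of $\mathcal D$, with $|\nabla^rF|_1\le C_0\vartheta R^r$ on $\mathcal D$ for $r=1,2,3$. Then
\[
|\E F(\bar Y)-F(T(\Sigma))|\le C\Theta/m.
\]
\end{Lemma}

\begin{proof}
{\it Step 1: truncation.} Take $\kappa$ from \eqref{eq:subg}, with $s_0^2=C_b$ and $s_1^2=C_0$. Define $\tilde Y_j\in\mathcal C$ like $Y_j$, with $\sigma\mathbf 1_{\{\sigma^2\le2\kappa\log m\}}$ in place of $\sigma$. Set
\[
\Gamma_0=\E\tilde Y_1,\qquad \xi_j=\tilde Y_j-\Gamma_0,\qquad \Gamma_j=\Gamma_0+\frac1m\sum_{i\le j}\xi_i.
\]
Each $\Gamma_j$ is a convex combination of elements of $\mathcal C$, and $|\xi_j|_\infty\le C\log m$.

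Fix $\alpha,\beta$ and let $X_j=\max\{\sigma(g_{j\alpha})^2,\sigma(g_{j\beta})^2\}$. Then $|(Y_j-\tilde Y_j)_{\alpha\beta}|\le C_WX_j'$, where $X_j'=X_j\mathbf 1_{\{X_j>2\kappa\log m\}}$. Also $\E e^{X_j'/(2\kappa)}\le1+m^{-1}\E e^{X_j/\kappa}\le1+C/m$, so $\E\exp(\sum_jX_j'/(2\kappa))\le C$. Summing this over the $N^2$ pairs and using Jensen's inequality, we get
\begin{equation}\label{eq:trunc}
|T(\Sigma)-\Gamma_0|_\infty\le\E|\bar Y-\Gamma_m|_\infty\le Ch/m.
\end{equation}
By \eqref{eq:range}, both $|T(\Sigma)-\Gamma_0|_\infty$ and $|\xi_j|_\infty/m$ are at most $\varepsilon/4$ when $n\ge n_*$.

\smallskip\noindent{\it Step 2: concentration.} The entries of $Y_j$ and $\xi_j$ are uniformly sub-exponential. By Lemma \ref{le:classical}$(iii)$ and \eqref{eq:range}, each of the events $\{\bar Y\notin\mathcal D\}$ and $\{|\Gamma_j-\Gamma_0|_\infty>\varepsilon/2\}$, $j\le m$, has probability at most
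\[
2N^2e^{-cm\varepsilon^2}\le2\exp(2m^{2/3}-cm^{3/4})\le C/m^2.
\]
This proves the first claim. Since $\mathcal D$ is convex and $h\le R$, the mean value theorem and \eqref{eq:trunc} give
\[
|\E F(\bar Y)-\E F(\Gamma_m)|+|F(T(\Sigma))-F(\Gamma_0)|\le C\vartheta Rh/m+C/m^2\le C\Theta/m.
\]

\smallskip\noindent{\it Step 3: one neuron at a time.} The event $\{|\Gamma_{j-1}-\Gamma_0|_\infty\le\varepsilon/2\}$ is independent of $\xi_j$, and on it the segment from $\Gamma_{j-1}$ to $\Gamma_j$ lies in $\mathcal D$. On this event, expand $F(\Gamma_j)$ around $\Gamma_{j-1}$ and integrate over $\xi_j$. The linear term vanishes. The quadratic term is at most $C\vartheta R^2/m^2$ in modulus, since the entries of $\xi_j$ have bounded variances. The remainder is at most $C\vartheta R^3(\log m)^3/m^3$. As $R\le m^{2/3}$, and the complementary event has probability at most $C/m^2$, we obtain
\[
|\E F(\Gamma_j)-\E F(\Gamma_{j-1})|\le C\Theta/m^2.
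\]
Summing over $j$ and using Step 2 finishes the proof.
\end{proof}

\section{Normal approximation of deep random Gaussian NNs}\label{sec:main}

\subsection{The upper bound}

\begin{Theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. There is $C=C(\sigma,L,C_b,C_W,B,\delta)$ such that, for all $N,d,n_0,n_1,\dots,n_L\ge1$ and with $h=1+\log N$,
\[
d_{c,N}(\z^{(L+1)}(\mathcal X),\z(\mathcal X))\le C\min\{h,d^{1/4}h^{1/2}\}\,(d+h)\sum_{\ell=1}^L\frac1{n_\ell}.
\]
For $N=1$, the bound $Cd\sum_\ell n_\ell^{-1}$ holds for $d_{TV}$ as well.
\end{Theorem}

\begin{Remark}
By Remark \ref{re:weaker}, the case $N=1$ covers every NN to which Theorem \ref{thm:source} applies. The idea that a second order expansion in the conditional covariance produces the rate $1/n$ is taken from \cite{H2,FHMNP,T,CP}. A Lindeberg argument for deep NNs appears in \cite{GKR}.
\end{Remark}

\begin{proof}
The distance is at most $1$ and $\sum_\ell n_\ell^{-1}\ge1/n$, so we may assume $n\ge\max\{n_*,\Theta\}$. Put $\varepsilon=n^{-1/8}$ and
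\[
F_\ell(\Gamma)=\Psi\big(T^{L+1-\ell}(\Gamma)+n^{-4}\Id\big),\qquad\Gamma\in\mathcal C,\quad1\le\ell\le L+1,
\]
so that $F_\ell=F_{\ell+1}\circ T$. By Lemma \ref{le:smooth} and \eqref{eq:range}, $|F_{L+1}-\Psi|\le Cn^{-5/4}$ on $\mathcal C$. In view of \eqref{eq:reduction}, it remains to bound
\begin{equation}\label{eq:telescope}
\E F_{L+1}(\Sigma^{(L+1)})-F_{L+1}(K^{(L+1)})=\sum_{\ell=1}^L\E\big[F_{\ell+1}(\Sigma^{(\ell+1)})-F_{\ell+1}(T(\Sigma^{(\ell)}))\big].
\end{equation}

Let $\mathcal E_\ell$ be the event that $|\Sigma^{(k+1)}-T(\Sigma^{(k)})|_\infty\le\varepsilon$ for all $k<\ell$. It is determined by the first $\ell-1$ layers. By induction on $\ell$, Lemma \ref{le:T}$(ii)$ and the first claim of Lemma \ref{le:layer} give
\begin{equation}\label{eq:good}
|\Sigma^{(\ell)}-K^{(\ell)}|_\infty\le C\varepsilon\ \text{ on }\mathcal E_\ell,\qquad\PP(\mathcal E_\ell^c)\le C/n^2.
\end{equation}

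Condition on the first $\ell-1$ layers, and suppose that $\mathcal E_\ell$ occurs. Let $\Gamma\in\mathcal C$ satisfy $|\Gamma-T(\Sigma^{(\ell)})|_\infty\le\varepsilon$. By Lemma \ref{le:T}$(ii)$,
\[
|\Gamma-K^{(\ell+1)}|_\infty\le C\varepsilon<\varepsilon_0,\qquad |T^{L-\ell}(\Gamma)-K^{(L+1)}|_\infty\le C\varepsilon.
\]
By Proposition \ref{prop:inc}, the matrix $T^{L-\ell}(\Gamma)+n^{-4}\Id$ is $A$-incoherent. Theorem \ref{thm:key}, the chain rule and Lemma \ref{le:T}$(ii)$ then give
\[
|\nabla^rF_{\ell+1}(\Gamma)|_1\le C\sum_{i=1}^r\vartheta R^i\le C\vartheta R^r,\qquad r=1,2,3.
\]
Thus Lemma \ref{le:layer} applies with $\Sigma=\Sigma^{(\ell)}$, $m=n_\ell$ and $F=F_{\ell+1}$. Together with \eqref{eq:good}, it bounds the modulus of the $\ell$-th term of \eqref{eq:telescope} by $C\Theta/n_\ell+C/n^2$. This proves the first assertion.

Convexity of the sets $V_\alpha$ was used only in Lemmas \ref{le:smooth} and \ref{le:cells}. If $N=1$, the former is not needed: every bounded $\Gamma\ge C_b$ is already incoherent, so the term $n^{-4}\Id$ can be dropped. The latter is not needed because $\vartheta=1$. So $V_1$ may be any Borel set.
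\end{proof}

\begin{Remark}
The separation in (A2) cannot be dropped. Let $L=d=1$, $N=2$ and $\sigma=\mathbf 1_{[0,\infty)}$. Choose two bounded inputs at which a given hidden neuron takes different values with probability $a/n$. The event $\{z(\x_1)\le0<z(\x_2)\}$ has Gaussian probability at least $c\sqrt{a/n}$. For the NN, let $k$ be the number of hidden neurons that distinguish the inputs. Integrating over the last bias, the probability of the same event is at most $C\E|z^{(2)}(\x_1)-z^{(2)}(\x_2)|\le C\E\sqrt{k/n}\le Ca/\sqrt n$, since $\sqrt k\le k$. For a small fixed $a$, the distance is therefore at least a multiple of $n^{-1/2}$.
\end{Remark}

\subsection{Optimality in the output dimension}

\begin{Proposition}\label{prop:lowd}
Assume {\rm(A1)--(A3)} and that $\sigma^2$ is not almost everywhere constant. Then
\[
d_{c,N}(\z^{(L+1)}(\mathcal X),\z(\mathcal X))\ge c\min\{1,d/n_L\}.
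\]
\end{Proposition}

In particular, for one input and equal widths, the convex distance has exact order $\min\{1,d/n\}$.

\begin{proof}
Taking $V_\alpha=\R^d$ for $\alpha\ge2$, we may assume $N=1$. Let $X=\sqrt d\log(\Sigma^{(L+1)}/K^{(L+1)})$, and let $Y=\sqrt d\log(\chi_d^2/d)$ be independent of $X$, where $\chi_d^2$ is a chi-squared variable. The statistic $\sqrt d\log(\|\cdot\|^2/(dK^{(L+1)}))$ has the law of $X+Y$ for the NN, and the law of $Y$ for the limit.

The density $g$ of $Y$ is proportional to $\exp(\frac d2(y/\sqrt d-e^{y/\sqrt d}))$. It is unimodal, and $g\le g(0)\le1$ by Stirling's formula. Each set $\{g>t\}$ corresponds to a difference of two balls, so $\E g(Y)-\E g(X+Y)$ is at most twice the convex distance. Moreover $\mathrm{Var}(Y)=d\sum_{j\ge0}(j+d/2)^{-2}\le6$, so the characteristic function satisfies $|\hat g(t)|^2\ge1-6t^2$. By Plancherel's identity, keeping only $|t|\le1/4$,
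\[
\E g(Y)-\E g(X+Y)=\frac1{2\pi}\E\int_\R(1-\cos tX)|\hat g(t)|^2\,\mathrm dt\ge c\,\E\min\{1,X^2\}.
\]

Markov's inequality, applied layer by layer, gives $\PP(\Sigma^{(L)}\le C)\ge1/2$ for all widths. Condition on a value of $\Sigma^{(L)}$ in $[C_b,C]$. Then $\Delta=\Sigma^{(L+1)}-K^{(L+1)}$ is a constant plus an average of $n_L$ i.i.d.\ centered variables, with variance at least $c$ and fourth moment at most $C$. Hence, conditionally, $\E\Delta^2\ge c/n_L$ and $\E\Delta^4\le C(\E\Delta^2)^2$. By the Paley--Zygmund inequality, $\PP(|\Delta|\ge c/\sqrt{n_L})\ge c$. On this event $|X|\ge c\sqrt{d/n_L}$, and the claim follows.
\end{proof}

\subsection{Optimality in the number of inputs}

Let $\sigma$ be bounded or Lipschitz, and not almost everywhere affine. Let $n_0\ge N$, and take pairwise orthogonal inputs of norm $B\sqrt{n_0}$, so that (A2) holds with $\delta=\sqrt2B$. By induction,
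\[
K^{(\ell)}=a_\ell\one\one^\top+v_\ell\Id,
\]
where $a_\ell\ge C_b$ and $v_\ell>0$ do not depend on $N$ or $n_0$. Let $k_r(u)$ be the $r$-th cumulant of $\sigma(\sqrt{a_L}\,u+\sqrt{v_L}\,Z)$, and set
\[
a=a_{L+1}=C_b+C_W\E k_1(Z)^2,\qquad v=v_{L+1}=C_W\E k_2(Z),\qquad\varkappa=3C_W^2\E k_4(Z).
\]

\begin{Proposition}\label{prop:lowN}
In this setting, let $n_L=n\to\infty$ and $n^{-2/3}\log N\to\tau\in(0,\infty)$. If $L\ge2$, let $n_1,\dots,n_{L-1}$ grow sufficiently fast. Then
\[
\liminf_{n\to\infty}d_{c,N}(\z^{(L+1)}(\mathcal X),\z(\mathcal X))\ge2\Phi\Big(\frac{|\mu|}{2\sqrt a}\Big)-1,\qquad\mu=\frac{\varkappa}{24}\Big(\frac{2\tau}v\Big)^{3/2}.
\]
\end{Proposition}

\begin{Remark}
If $\varkappa\ne0$, the factor $h^{3/2}$ in Theorem \ref{thm:main} (for fixed $d$) cannot be replaced by $o(h^{3/2})$, and the condition $\log N=o(n^{2/3})$ is sharp. For $L=1$ and large $B$, this is the case for the ReLU and for $\mathbf 1_{[0,\infty)}$. Indeed, $\max\{Z,0\}$ and $\mathbf 1_{\{Z\ge0\}}$ have fourth cumulants $\frac34-\frac1\pi-\frac3{2\pi^2}>0$ and $-\frac18$. At every depth, it is the case for $\sigma=\sin$ and large $C_W$: as $C_W\to\infty$ all the $v_\ell$ diverge, so $k_4\to-3/8$ uniformly. Moderate deviations give lower bounds over rectangles in a similar way in \cite{FK}; see \cite{DL} for the threshold with independent coordinates.
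\end{Remark}

\begin{proof}
For fixed $N$ and $n$, the matrix $\Sigma^{(L)}$ tends in probability to the invertible matrix $K^{(L)}$ as $n_1,\dots,n_{L-1}\to\infty$. So the law of the $L$-th layer converges in total variation, and we may assume $\Sigma^{(L)}=K^{(L)}$. We can then write
\[
z_1^{(L+1)}(\x_\alpha)=b_1^{(L+1)}+\sqrt{\frac{C_W}n}\sum_{j=1}^nw_j\,\sigma(\sqrt{a_L}\,u_j+\sqrt{v_L}\,g_{j\alpha})=:X_0+X_\alpha,
\]
with independent standard Gaussian variables $w_j,u_j,g_{j\alpha}$, and $X_0=b_1^{(L+1)}+\sqrt{C_W/n}\sum_jw_jk_1(u_j)$. By the central limit theorem, $X_0$ converges in law to $\mathcal N(0,a)$.

Let $\mathcal G$ be generated by the $w_j$ and $u_j$. Given $\mathcal G$, the variables $X_1,\dots,X_N$ are i.i.d.\ and centered, with cumulant generating function $\Lambda(\theta)=\sum_j\psi_{u_j}(\theta w_j\sqrt{C_W/n})$. Here $\psi_u$ is the cumulant generating function of $\sigma(\sqrt{a_L}u+\sqrt{v_L}Z)-k_1(u)$. This variable is sub-Gaussian uniformly in $u$, so the first five derivatives of $\psi_u$ are uniformly bounded on $[-1,1]$.

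Let $\theta_n=\sqrt{2\log N/v}$, which has order $n^{1/3}$. Then $\theta_n\max_j|w_j|/\sqrt n\to0$ in probability. For $r=2,3,4$, the averages $C_W^{r/2}n^{-1}\sum_jw_j^rk_r(u_j)$ equal $v$, $0$ and $\varkappa$ respectively, up to $O_\PP(n^{-1/2})$. Taylor's formula gives, uniformly in $0\le\theta\le2\theta_n$,
\[
\Lambda''(\theta)=v+\frac{\varkappa\theta^2}{2n}+O_\PP(n^{-1/2}).
\]
Integrating, we get $\Lambda'(\theta)=v\theta+O_\PP(1)$ and $\Lambda(\theta)=v\theta^2/2+\varkappa\theta^4/(24n)+O_\PP(n^{1/6})$.

Fix $y\in\R$ and put $x=v\theta_n+y$. With probability tending to one, the equation $\Lambda'(\theta)=x$ has a solution $\theta=\theta_n+O_\PP(1)$. Since $\varkappa\theta_n^3/(24n)\to\mu$, this solution satisfies
\[
\theta x-\Lambda(\theta)=\log N+\theta_n(y-\mu+o_\PP(1)).
\]
Let $\PP_\theta$ be the conditional law tilted by $e^{\theta X_1-\Lambda(\theta)}$. For every $\eta>0$,
\[
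e^{-\theta\eta}\,\PP_\theta(x\le X_1\le x+\eta)\le e^{\theta x-\Lambda(\theta)}\,\PP(X_1\ge x\mid\mathcal G)\le1.
\]
Under $\PP_\theta$, the variable $X_1$ has mean $x$ and variance $v+o_\PP(1)$. Its summands are independent, and their third absolute central moments add up to $O_\PP(n^{-1/2})$. By the Berry--Esseen theorem, $\PP_\theta(x\le X_1\le x+\eta)$ tends in probability to $\Phi(\eta/\sqrt v)-1/2>0$. As $\eta$ is arbitrary,
\[
\log\big(N\,\PP(X_1\ge x\mid\mathcal G)\big)=-\theta_n(y-\mu+o_\PP(1)).
\]

By conditional independence, $\max_{\alpha\in[N]}X_\alpha-v\theta_n\to\mu$ in probability. Hence $\max_\alpha z_1^{(L+1)}(\x_\alpha)-\sqrt{2v\log N}$ converges in law to $\mathcal N(\mu,a)$. For the Gaussian vector with covariance $a\one\one^\top+v\Id$, the same statistic converges to $\mathcal N(0,a)$. Taking all the $V_\alpha$ equal to $\{\mathbf y\in\R^d:y_1\le\sqrt{2v\log N}+\mu/2\}$ gives the claim.
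\end{proof}

\section{Localization of the output on a training set}\label{sec:loc}

Let $(\x_\alpha,\mathbf y_\alpha)_{\alpha\le N}$ be a training set, and let $\mathcal L(\cdot,\mathbf y)$ be a convex loss on $\R^d$, such as a norm of the error or the cross-entropy of the logits. Its sublevel sets are convex, so Theorem \ref{thm:main} controls the law of the largest training loss at initialization.

\begin{Corollary}
Under {\rm(A1)--(A3)}, and with $\Theta$ as in \eqref{eq:notation},
\[
\sup_{t\in\R}\Big|\PP\Big(\max_{\alpha}\mathcal L(\z^{(L+1)}(\x_\alpha),\mathbf y_\alpha)\le t\Big)-\PP\Big(\max_{\alpha}\mathcal L(\z(\x_\alpha),\mathbf y_\alpha)\le t\Big)\Big|\le C\Theta\sum_{\ell=1}^L\frac1{n_\ell},
\]
where $C$ depends neither on the loss nor on the labels.
\end{Corollary}

For example, if $d$ is fixed and the training set has size polynomial in the width, the error is $O((\log n)^{3/2}/n)$.

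\end{document}
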